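# The best case for the statistical error of drift-free analog particle tracing Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of collisions that a Monte Carlo particle has in a histogram bin is the outcome of a correlated binomial experiment. Its variance can be predicted with a two-state Markov process fitted to the probability $p$ of being in the bin and the probability $\lambda$ of staying there. We ask how small the statistical error can be when $p$ and $\lambda$ are given. For stationary reversible dynamics, the fitted process is the best case in two senses. If $\lambda\ge p$, it minimizes every exponential moment of the count, for any number of collisions $L$. If $L$ is geometric and independent of the path, it minimizes the expectation of every convex function. For the homogeneous drift-free velocity-jump process on a periodic box, we prove the convex comparison at every fixed $L$ for rectangular bins, and show that symmetric grid discretizations lie in between. For that process and arbitrary bins, we determine the smallest possible variance up to an absolute constant. It is of order $p(1-p)L\min\{L,\varepsilon^{-2}\}$ with $\varepsilon=(1-\lambda)/(1-p)$, whereas the Markov predictor has $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$.

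Keywords: kinetic equation, variance prediction, Markov binomial distribution, reversible Markov chain, convex order

## 1 Introduction

Neutral particles in the edge of a fusion plasma are modelled by the linear kinetic equation
$$
\partial_t f+v\cdot\nabla_x f=S_{\rm src}-R_i f+R_{cx}\Big(M(v)\int f\,dv'-f\Big). \tag{1}
$$
Here $S_{\rm src}$ is a source, $R_i$ and $R_{cx}$ are the ionization and charge-exchange rates, and $M$ is a Maxwellian with mean $u_p$ and variance $\sigma_p^2$. An analog Monte Carlo method estimates the density in a bin $A$ from the number $S_L$ of collision points $x_1,\dots,x_L$ that fall in $A$. These points are correlated, so the variance of $S_L$ is difficult to know in advance.

Maes et al. [1] predict it from two numbers,
$$
p=\mathcal P(x_1\in A),\qquad \lambda=\mathcal P(x_2\in A\mid x_1\in A).
$$
They replace $S_L$ by the count $\tilde S_L$ of the stationary two-state Markov process with these parameters [2]. Its variance is
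$$
\mathbb V[\tilde S_L]=pq\Big(L+2\sum_{n=1}^{L-1}(L-n)r^n\Big),\qquad q=1-p,\quad r=\frac{\lambda-p}{q}. \tag{2}
$$
They also use a more expensive Markov process on a fine grid, and assess both numerically. We ask what the two inputs of (2) guarantee: *among all dynamics and bins with the same $p$ and $\lambda$, how concentrated can the count be?*

Several partial answers are known. For reversible chains, Jensen's inequality bounds the integrated autocorrelation time from below in terms of the lag-one correlation [3]. This gives (2) as a lower bound for $L\to\infty$, and for every $L$ if the spectrum is nonnegative. Related spectral arguments show that coarse-grained Markov models relax too quickly [4,5]. The inequality of Mulholland and Smith [6] and Blakley and Roy [7] bounds the probabilities of the two extreme outcomes $S_L=0$ and $S_L=L$. In the opposite direction, León and Perron [8] bound exponential moments from above with a two-state chain fitted to the spectral gap. We are not aware of a finite-$L$ lower comparison with the fitted process for exponential moments or general convex functions.

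In this paper, we obtain the following results for a particle started in equilibrium.

1. For any reversible chain and any bin with $\lambda\ge p$, every exponential moment of $S_L$ is at least that of $\tilde S_L$ (Theorem 1).
2. For any reversible chain, any bin and an independent geometric $L$, the same holds for every convex function (Theorem 2).
3. For the homogeneous drift-free process on a periodic box and a rectangular bin, the convex comparison holds at every fixed $L$. Refining a grid that is symmetric about the bin increases the predicted error, which never exceeds the true error (Theorem 3).
4. For the same process and any bin, we give a lower bound on the variance that uses only $p$, $\lambda$ and $L$ and is optimal up to an absolute constant (Theorem 4). It shows that (2) has the wrong order of magnitude for *every* bin when $1\ll(1-r)^{-1}\ll L$.

We do not prove the convex comparison at fixed $L$ for arbitrary bins.

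The proof of Theorem 3 uses a replacement argument familiar from dependence orderings of monotone Markov chains [9,10]. Theorem 4 is in the spirit of Buser's inequality [11], and its proof adapts the subadditivity of noise sensitivity used by Kindler and O'Donnell [12]. Neeman [13] relates noise sensitivity to perimeter, and Reggiani [14] recently proved the optimality of lamellae in a related variational problem involving the perimeter. Theorem 4 concerns finite flight lengths, finite $L$ and every $p$, and uses neither result.

Section 2 fixes the setting, and Section 3 treats general reversible chains. Sections 4 and 5 treat the velocity-jump process with rectangular and arbitrary bins, respectively. Section 6 discusses the assumptions and Section 7 concludes.

## 2 Particle dynamics and histogram counts

In this section, we describe the collision points and the sense in which errors are compared. We write $\langle\cdot\rangle$ for expectation.

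### 2.1 The velocity-jump process

The domain is a periodic box $D=\prod_{i=1}^d\mathbb R/a_i\mathbb Z$. A particle flies straight, collides at rate $R=R_i+R_{cx}$, and then draws a new velocity from $M$. Except in Section 6.1, we take $u_p=0$ and $\sigma_p>0$ constant. For constant $R$,
$$
x_{l+1}=x_l+\ell E_lZ_l,\qquad \ell=\sigma_p/R, \tag{3}
$$
where the $E_l$ are standard exponential variables and the $Z_l$ are standard normal vectors, all independent. Ionization only determines the number $L$ of points that are counted.

### 2.2 Statistical assumptions

We work at two levels of generality.

- **Reversible case.** The sequence $(x_l)$ is a stationary reversible Markov chain on a standard Borel space, with marginal law $\pi$. Its transition operator $K$ is self-adjoint for the inner product $(\cdot,\cdot)$ of $L^2(\pi)$.
- **Homogeneous case.** The sequence follows (3), and $x_1$ is uniform on $D$.

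The bin $A$ is measurable with $0<p=\pi(A)<1$. The symbol $I$ denotes both its indicator function and multiplication by that function, and $\bar I=1-I$. Thus $S_L=\sum_{l=1}^LI(x_l)$. The fitted process stays outside the bin with probability $\nu=1-p(1-\lambda)/q$, so $r=\lambda+\nu-1$. A tilde always refers to the fitted process.

The reversible case includes space-dependent collision rates.

**Lemma 1.** *Let $R(x)$ be positive and continuously differentiable on $D$, and let $x_1$ have law $\pi(dx)\propto R(x)\,dx$. Then the collision points form a stationary reversible chain, and $K$ is positive semidefinite. In particular, $\lambda\ge p$.*

*Proof.* Parametrize a flight with velocity $v$ by its optical depth $t=\int R\,d\tau$. The resulting flow has vector field $v/R$ and preserves $\pi$. It therefore acts on $L^2(\pi)$ by a unitary group $U^v_t$, and
$$
K=\int M(v)\int_0^\infty e^{-t}U^v_t\,dt\,dv .
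$$
Since $(U_t^v)^*=U_t^{-v}$ and $M$ is even, $K$ is self-adjoint. It is positive semidefinite by the spectral theorem, because $\operatorname{Re}\int_0^\infty e^{-t+i\omega t}dt=1/(1+\omega^2)$. Finally, $pq\,r=(I-p,K(I-p))\ge0$. ∎

### 2.3 Comparing statistical errors

We write $X\le_{cx}Y$ if $\langle\varphi(X)\rangle\le\langle\varphi(Y)\rangle$ for every convex $\varphi$. On the nonnegative integers, a convex function is an affine function plus a nonnegative combination of the functions $(n-k)_+$, $k\ge1$. For counts with equal finite means, it is enough to test these functions.

The order is preserved by sums of independent variables. A comparison for one particle therefore holds for the density estimate from any number $N$ of particles. It covers the mean absolute error, the mean squared error and every other convex loss.

## 3 Lower bounds for reversible binomial experiments

In this section, we work in the reversible case. The fitted process is itself reversible, so the bounds below are attained.

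The common tool is the following inequality [6,7]. If $T$ is a bounded self-adjoint operator that maps nonnegative functions to nonnegative functions, and $h\ge0$ is nonzero, then
$$
\frac{(h,T^nh)}{(h,h)}\ge\left(\frac{(h,Th)}{(h,h)}\right)^n,\qquad n\ge1. \tag{4}
$$
The cited papers prove (4) for matrices. The operator version follows by compressing $T$ and $h$ to an increasing generating sequence of finite partitions and taking strong limits.

### 3.1 Binomial experiment with a fixed number of trials

**Theorem 1.** *In the reversible case, assume $\lambda\ge p$. Then*
$$
\langle z^{S_L}\rangle\ge\langle z^{\tilde S_L}\rangle\qquad\text{for all } z>0,\ L\ge1, \tag{5}
$$
*and $\mathbb V[S_L]\ge\mathbb V[\tilde S_L]$. If $\lambda>p$, $L\ge3$ and $z\ne1$, then (5) is strict unless the sequence $I(x_l)$ is itself Markov.*

*Proof.* Let $W=z^{I}$, viewed as a function or as a multiplication operator. Put
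$$
T=W^{1/2}KW^{1/2},\qquad g=W^{-1/2},\qquad m_n=(g,T^ng).
$$
Since $Tg=W^{1/2}$, we have
$$
m_0=\langle z^{-I(x_1)}\rangle,\qquad m_1=1,\qquad m_{L+1}=\langle z^{S_L}\rangle .
$$
The first two trials have the same joint law in both processes. Hence $m_n=\tilde m_n$ for $n\le3$.

In the basis of normalized indicators, $\tilde T$ is a symmetric $2\times2$ matrix with diagonal entries $\lambda z$, $\nu$ and determinant $rz\ge0$. Its eigenvalues $\theta_1\ge\theta_2$ therefore satisfy
$$
0\le\theta_2\le\min\{\lambda z,\nu\}\le\min\{z,1\}.
$$
It follows that
$$
h=(T-\theta_2)g=W^{-1/2}(W-\theta_2)
$$
is a nonnegative function. Consider
$$
c_n=(h,T^nh)=m_{n+2}-2\theta_2m_{n+1}+\theta_2^2m_n .
$$
For the fitted process, the Cayley–Hamilton theorem gives $\tilde T\tilde h=\theta_1\tilde h$, so $\tilde c_n=\theta_1^n\tilde c_0$. Moreover, $c_0=\tilde c_0$ and $c_1=\tilde c_1$. Inequality (4) now gives $c_n\ge\tilde c_n$ for all $n$. This is also true, trivially, if $h=0$.

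Set $\delta_n=m_n-\tilde m_n$ and $e_n=\delta_{n+1}-\theta_2\delta_n$. We have shown that $e_{n+1}\ge\theta_2e_n$. Since $e_0=0$, all $e_n$ are nonnegative. Thus $\delta_{n+1}\ge\theta_2\delta_n$, and $\delta_0=0$ gives (5). Expanding (5) to second order in $\log z$ gives the variance inequality, because the means agree.

For strictness, let $w=KI-\lambda I-(1-\nu)\bar I$, which is orthogonal to $I$ and $\bar I$. Conditioning on $x_2$ gives $\langle z^{S_3}\rangle=\int W\,(1+(z-1)KI)^2d\pi$, and hence $\delta_4=(z-1)^2(w,Ww)$. If $r>0$, then $\theta_2>0$ and $\delta_{L+1}\ge\theta_2^{L-3}\delta_4$. Equality in (5) thus forces $w=0$, in which case $I(x_l)$ is Markov. ∎

**Remark 1.** The identities $m_n=\tilde m_n$, $n\le3$, say that the fitted process is the two-point Gauss rule [15] for the spectral measure of $T$ at $g$. By Cramér's theorem, (5) implies that the true error probabilities decay with $N$ at an exponential rate no larger than the predicted one.

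### 3.2 Gaps between successes

To reach all convex functions, we look at the times between visits to the bin. Extend the chain to time $0$, and write $\langle\cdot\rangle_A$ for expectation conditional on $x_0\in A$. Let $G_k$ be the time of the $k$-th visit to $A$ after time $0$.

The quantity $(S_L-k)_+$ counts the successes that are followed by at least $k$ more successes up to trial $L$. By stationarity,
$$
\langle(S_L-k)_+\rangle=p\sum_{l=1}^L\mathcal P(G_k\le L-l\mid x_0\in A)=p\,\langle(L-G_k)_+\rangle_A . \tag{6}
$$

**Lemma 2.** *In the reversible case, $\langle(L-G_1)_+\rangle_A\ge\langle(L-\tilde G_1)_+\rangle_A$ for every integer $L$. If $A$ is a single state, then $\tilde S_L\le_{cx}S_L$ for every $L\ge1$.*

*Proof.* Both sides of the first inequality vanish for $L\le1$. For $L\ge2$, equation (6) gives
$$
p\,\langle(L-G_1)_+\rangle_A=Lp-1+\mathcal P(S_L=0).
$$
By (4),
$$
\mathcal P(S_L=0)=(\bar I,(\bar IK\bar I)^{L-1}\bar I)\ge q\nu^{L-1}=\mathcal P(\tilde S_L=0),
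$$
which proves the first claim.

If $A$ is a single state, $G_k$ is a sum of $k$ independent copies of $G_1$. The same is true for the fitted process. Replace the copies one at a time, conditioning on the others and using the first claim. Equation (6) then gives the convex order. ∎

### 3.3 Binomial experiment stopped by ionization

In a steady-state simulation, each particle is followed until it is ionized. If $s=R_{cx}/R<1$ is constant, the number of collisions is independent of the collision points and satisfies $\mathcal P(L\ge l)=s^{l-1}$.

**Theorem 2.** *In the reversible case, let $L$ be independent of the chain, with $\mathcal P(L\ge l)=s^{l-1}$ for $l\ge1$ and some $0<s<1$. Then $\tilde S_L\le_{cx}S_L$ for every bin. Explicitly, for $k\ge1$,*
$$
\langle(S_L-k)_+\rangle\ge\frac{p\,\theta^k}{1-s}=\langle(\tilde S_L-k)_+\rangle,\qquad 
\theta=s\lambda+\frac{s^2(1-\lambda)(1-\nu)}{1-s\nu}.
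$$

*Proof.* For an integer $n\ge0$, we have $\langle(L-n)_+\rangle=s^n/(1-s)$. Averaging (6) over $L$ and using the strong Markov property gives
$$
\langle(S_L-k)_+\rangle=\frac{p\,\langle s^{G_k}\rangle_A}{1-s}=\frac{(I,Q^kI)}{1-s},\qquad 
Q=\sum_{n\ge1}s^n\,I(K\bar I)^{n-1}KI .
$$
Each product in $Q$ reads the same in both directions, so $Q$ is self-adjoint. It also preserves nonnegativity. Averaging the first claim of Lemma 2 over $L$ gives
$$
(I,QI)/p=\langle s^{G_1}\rangle_A\ge\langle s^{\tilde G_1}\rangle_A=\theta .
$$
Hence $(I,Q^kI)\ge p\theta^k$ by (4). The fitted process has independent gaps and attains equality. Both counts have mean $p/(1-s)$. ∎

## 4 Ordering the predictors for rectangular bins

In this section, we work in the homogeneous case with an axis-parallel rectangular bin, which we centre at the origin. We compare the true count with both the fitted process and the grid discretization of [1].

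A grid $\mathcal G$ is a product of partitions of the circles $\mathbb R/a_i\mathbb Z$ into finitely many intervals. We call it *admissible* if each partition is invariant under reflection in the origin and $A$ is a union of cells. The discretized process is the stationary chain on the cells with transition probabilities $\mathcal P(x_2\in C'\mid x_1\in C)$. Its count is denoted by $S_L^{\mathcal G}$. The grid of 100 cells used for the bin $[0,0.1]$ in [1] is admissible.

**Theorem 3.** *In the homogeneous case, let $A$ be an axis-parallel rectangular bin. Let $\mathcal G$ and $\mathcal G'$ be admissible grids, with $\mathcal G'$ refining $\mathcal G$. Then, in every dimension and for all $\ell>0$ and $L\ge1$,*
$$
\tilde S_L\ \le_{cx}\ S_L^{\mathcal G}\ \le_{cx}\ S_L^{\mathcal G'}\ \le_{cx}\ S_L . \tag{7}
$$

By averaging, (7) also holds for any random $L$ with finite mean that is independent of the chain. The proof takes three steps.

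### 4.1 Functions that decrease away from the bin

For $x\in D$, let $y_i\in[0,a_i/2]$ be the distance of its $i$-th coordinate from zero. Call a bounded function *peaked* if it depends only on $y_1,\dots,y_d$ and is nonincreasing in each of them. The indicator $I$ is peaked. Let $\Pi$ average over the cells of $\mathcal G$. Let $\Pi'$ be either the corresponding operator for $\mathcal G'$ or the identity.

The operator $K$ preserves peaked functions. Indeed, given $E_l$, one step of (3) moves the $y_i$ as independent reflecting Brownian motions on $[0,a_i/2]$, for a time $\ell^2E_l^2$. Two such motions with ordered starting points remain ordered if we merge them when they meet.

The operators $\Pi$ and $\Pi'$ also preserve peaked functions. By the symmetry of the grid, they average each $y_i$ over the intervals of a partition of $[0,a_i/2]$, and this preserves monotonicity.

Within a cell, the $y_i$ are independent. Nonincreasing functions of independent variables are nonnegatively correlated [16]. Apply this to $\Pi'u$ and $\Pi'v$ in each cell of $\mathcal G$, where $u$ and $v$ are peaked. For $\chi\in\{I,\bar I\}$, we obtain
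$$
(u,\chi\Pi'v)=(\Pi'u,\chi\Pi'v)\ge(\Pi u,\chi\Pi v)=(u,\chi\Pi v). \tag{8}
$$

### 4.2 Replacing one collision at a time

Consider a particle that arrives at $x_l$, is moved to $x_l'$ by a kernel $\Pi_l\in\{\Pi,\Pi'\}$, and then takes a step (3) from $x_l'$. All these points are uniform on $D$, and $Y_l=I(x_l)=I(x_l')$. If every $\Pi_l$ equals $\Pi$, the count is $S_L^{\mathcal G}$. If every $\Pi_l$ equals $\Pi'$, it is $S_L^{\mathcal G'}$ or $S_L$. We show that changing a single $\Pi_l$ from $\Pi$ to $\Pi'$ increases the count in convex order.

Let $U_l$ and $V_l$ count the successes strictly before and strictly after trial $l$. Define
$$
u_i^{l}(x)=\mathcal P(U_l\ge i\mid x_l=x),\qquad v_j^{l}(x)=\mathcal P(V_l\ge j\mid x_l'=x).
$$
Neither function depends on $\Pi_l$.

These functions are peaked. We have $v_0^l=1$, and $v_j^L=0$ for $j\ge1$. For $l<L$ and $j\ge1$,
$$
v_j^l=K(I\alpha+\bar I\beta),\qquad \alpha=\Pi_{l+1}v_{j-1}^{l+1},\quad\beta=\Pi_{l+1}v_j^{l+1}.
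$$
Since $\alpha\ge\beta\ge0$, we have $I\alpha+\bar I\beta=\max\{I\alpha,\beta\}$. Backward induction and Section 4.1 show that $v_j^l$ is peaked. The operators $K$, $\Pi$ and $\Pi'$ are self-adjoint, so the time-reversed process has the same form. Hence $u_i^l$ is peaked too.

For convex $\varphi$, put $\varphi''(n)=\varphi(n+2)-2\varphi(n+1)+\varphi(n)\ge0$. Dropping the index $l$, telescoping gives
$$
\varphi(U+Y+V)=\varphi(U+Y)+\varphi(Y+V)-\varphi(Y)+\sum_{i,j\ge1}\varphi''(i+j+Y-2)\,\mathbf 1_{U\ge i}\mathbf 1_{V\ge j}.
$$
The expectations of the first three terms on the right do not depend on $\Pi_l$. The expectation of the sum is
$$
\sum_{i,j\ge1}\Big[\varphi''(i+j-1)\,(u_i^l,I\,\Pi_lv_j^l)+\varphi''(i+j-2)\,(u_i^l,\bar I\,\Pi_lv_j^l)\Big].
$$
By (8), this does not decrease when $\Pi_l$ changes from $\Pi$ to $\Pi'$. The last two inequalities in (7) follow.

### 4.3 The coarsest grid

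Split each circle into the side of $A$ and its complement, omitting the latter if it is empty. This gives an admissible grid $\mathcal G_0$ that every admissible grid refines. Its chain is reversible and has the same $p$ and $\lambda$ as (3). The bin is a single state of this chain. Lemma 2 and Section 4.2 therefore give
$$
\tilde S_L\le_{cx}S_L^{\mathcal G_0}\le_{cx}S_L^{\mathcal G},
$$
which completes the proof of Theorem 3. ∎

**Remark 2.** For $d=1$, the coordinate $\int_0^xR$ turns the process of Lemma 1 into (3). Thus $\tilde S_L\le_{cx}S_L$ holds for every interval bin with a space-dependent collision rate as well.

## 5 The smallest variance for arbitrary bins

The fitted process is the best case among reversible chains. In this section, we show that the velocity-jump process stays far from that case in the collisional regime, whatever the shape of the bin.

Put $\varepsilon=1-r=(1-\lambda)/q$. In the homogeneous case, $0<\varepsilon<1$ (see Appendix A). Define
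$$
V_*=pq\Big(L+2\sum_{n=1}^{L-1}(L-n)b_n\Big),\qquad b_n=\max\big\{r^n,\ 1-(2+\sqrt{2n})\,\varepsilon\big\}. \tag{9}
$$
This expression has the same inputs as (2) and is never smaller.

**Theorem 4.** *Consider the homogeneous case.*

*(i) In every dimension, for every bin and every $L\ge1$,*
$$
\mathbb V[S_L]\ge V_*\ge\frac{pqL}{96}\min\{L,\varepsilon^{-2}\},\qquad 
\frac{\mathbb V[S_L]}{\mathbb V[\tilde S_L]}\ge\frac1{192}\min\{L\varepsilon,\varepsilon^{-1}\}.
$$

*(ii) Let $A$ or its complement be a cube of volume at most $1/2$ in $\mathbb R^3/\mathbb Z^3$. Then $\mathbb V[S_L]\le CV_*$ for all $\ell$ and $L$, with an absolute constant $C$. These examples realize every pair $(p,r)\in(0,1)^2$.*

*(iii) For an interval of length $p$ in $\mathbb R/\mathbb Z$,*
$$
\lim_{\ell\to0}\lim_{L\to\infty}\frac{\mathbb V[S_L]}{V_*}=\frac1{\pi pq}.
$$

By (ii), no lower bound that uses only $p$, $\lambda$ and $L$ can exceed $V_*$ by more than a constant factor. By (iii), at $p=1/2$ the possible improvement in the stated limit is at most a factor $4/\pi$.

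We prove (i) here. Parts (ii) and (iii) are Fourier calculations, given in Appendix A.

*Proof of (i).* Let $r_n$ be the correlation between $I(x_1)$ and $I(x_{n+1})$. Then $\mathbb V[S_L]$ is given by (2) with $r_n$ in place of $r^n$. By Lemma 1, $r_n$ is the $n$-th moment of a probability measure on $[0,1]$, so $r_n\ge r^n$.

For the second bound on $r_n$, let $x$ be uniform and let $Z$ be an independent standard normal vector. Define
$$
\eta(t)=\frac{\mathcal P\big(I(x)\ne I(x+\ell tZ)\big)}{2pq},\qquad t\in\mathbb R .
$$
This function is even. The point $x+\ell tZ$ is again uniform and independent of $Z$, so a union bound gives $\eta(t+t')\le\eta(t)+\eta(t')$. Given the flight times, the sum of $n$ steps is Gaussian. Therefore
$$
1-r_n=\Big\langle\eta\Big(\sqrt{E_1^2+\dots+E_n^2}\Big)\Big\rangle,\qquad \langle\eta(E_1)\rangle=\varepsilon. \tag{10}
$$

Fix $t\ge0$, and let $J$ be the first index with $E_1+\dots+E_J>t$. Then $\langle J\rangle=1+t$, and the overshoot $E'=E_1+\dots+E_J-t$ is standard exponential. By evenness and subadditivity,
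$$
\eta(t)\le\eta(E')+\sum_{i=1}^J\eta(E_i).
$$
Taking expectations and using Wald's identity gives $\eta(t)\le(2+t)\varepsilon$. Insert this in (10). Since $\langle E_i^2\rangle=2$, Jensen's inequality yields
$$
1-r_n\le(2+\sqrt{2n})\,\varepsilon .
$$
Thus $r_n\ge b_n$, and $\mathbb V[S_L]\ge V_*$.

For $n\ge1$, we have $2+\sqrt{2n}\le\sqrt{12n}$. With $b_0=1$, it follows that $b_n\ge1/2$ for $0\le n\le\varepsilon^{-2}/48$. Now $V_*=pq\sum_{l,m=1}^Lb_{|l-m|}$. For each $l$, at least $\min\{L,\varepsilon^{-2}/48\}$ values of $m$ have $|l-m|$ in that range. This gives the constant $1/96$. The bound on the ratio follows from $\mathbb V[\tilde S_L]\le2pqL/\varepsilon$. ∎

**Remark 3.** For $r=0.99$ and $L\to\infty$, expression (2) predicts $199$ times the variance of independent trials. By (13) below, the true factor exceeds $3100$ for every bin in every dimension.

## 6 Important remarks

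This section explains the role of the assumptions and what is not covered.

### 6.1 Drift

With drift, (2) can overestimate the variance by an arbitrarily large factor. Take an interval in $\mathbb R/\mathbb Z$, with $\sigma_p=0$ and $u_p\ne0$. The Fourier mode $k\ne0$ has eigenvalue $\phi=1/(1-iku_p/R)$, and
$$
\sum_{n=1}^{L-1}(L-n)\phi^n=\frac{L\phi}{1-\phi}-\frac{\phi(1-\phi^L)}{(1-\phi)^2}.
$$
The first term is purely imaginary, and the second is bounded uniformly in $k$ and $L$. Hence $\mathbb V[S_L]=Lpq+O(1)$ as $L\to\infty$.

In contrast, (2) is asymptotic to $Lpq(1+r)/(1-r)$, and $r\to1$ as $u_p/R\to0$. By continuity at fixed $L$, arbitrarily large overestimates also occur for small $\sigma_p>0$.

### 6.2 The value of $\lambda$

The condition $\lambda\ge p$ cannot simply be dropped from Theorem 1. Choose, with equal probability, one of two symmetric two-state chains with lag-one correlations $-1$ and $-2/3$. The result is a reversible four-state chain with $r=-5/6$. For $L=4$, the sum in (2) is $3r+2r^2+r^3$, which is strictly concave on $[-1,-2/3]$. The true variance is therefore below the predicted one.

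Our theorems use the exact $\lambda$. The calculation in [1] neglects returns through the periodic boundary, which can only lower $\lambda$. Expression (2) is nondecreasing for $r\in[0,1]$ and at most $Lpq$ for $r\in[-1,0]$, so it remains a lower bound on the variance.

### 6.3 Cases that are not covered

Our results concern collision counts, and hence the density estimator, for a particle started from $\pi$. They do not cover velocity-weighted scores. They also do not cover a fixed time window, in which the number of collisions depends on the flight times.

We do not know whether $\tilde S_L\le_{cx}S_L$ holds at fixed $L$ for every reversible chain and every bin with $\lambda\ge p$. Theorem 1 proves this inequality for exponential functions, Lemma 2 for single states, and Theorem 3 for rectangular bins in the homogeneous case.

## 7 Conclusions

For stationary reversible dynamics, the two-state process behind the Markov predictor is a best case. It has the smallest exponential moments when $\lambda\ge p$, and it is smallest in convex order when the lifetime is geometric and independent of the path. For the homogeneous drift-free process with rectangular bins, the two-state predictor, the admissible grid predictors and the true count are ordered for every convex loss. In these settings, a particle number chosen from the predictor is necessary for the target accuracy, but need not be sufficient.

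For the homogeneous drift-free process, expression (9) extracts from the same inputs a variance bound that is optimal up to an absolute constant. Its sharp constant and the general convex comparison of Section 6.3 are left open.

## Appendix A. Fourier estimates for cubes and intervals

We prove parts (ii) and (iii) of Theorem 4. For the process (3), the mode $e^{ik\cdot x}$ has eigenvalue
$$
\phi_k=\Big\langle\frac1{1+y\zeta^2}\Big\rangle,\qquad y=\ell^2|k|^2,
$$
where $\zeta$ is a standard normal variable. Let $\hat I_k$ be the Fourier coefficients of $I$ with respect to $\pi$. Then $pq\,r=\sum_{k\ne0}|\hat I_k|^2\phi_k$. For a fixed bin, $r$ therefore decreases continuously from $1$ to $0$ as $\ell$ runs through $(0,\infty)$.

The Cauchy–Schwarz inequality gives $1\le(1+3y)\langle\zeta^2/(1+y\zeta^2)\rangle$. Hence
$$
\frac{y}{1+3y}\le1-\phi_k\le y. \tag{11}
$$
All $\phi_k$ are positive, so $\mathbb V[S_L]/L$ increases to $\Sigma=\sum_{k\ne0}|\hat I_k|^2(1+\phi_k)/(1-\phi_k)$. By (11),
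$$
\frac{2H}{\ell^2}-pq\le\Sigma\le\frac{2H}{\ell^2}+5pq,\qquad H=\sum_{k\ne0}\frac{|\hat I_k|^2}{|k|^2}. \tag{12}
$$

### A.1 Cubes in three dimensions

Taking the complement of the bin changes none of $pq$, $r$ and $\mathbb V[S_L]$. We may therefore assume that $A$ is a cube of side $h$, with $p=h^3\le1/2$.

For a function $f$ of mean zero, the Hölder and Sobolev inequalities give
$$
|(I,f)|\le p^{5/6}\|f\|_6\le C_0\,p^{5/6}\|\nabla f\|_2,
$$
with $C_0$ an absolute constant. By duality, $H\le C_0^2ph^2$.

A step $\xi$ from a uniform point of the cube leaves it with probability at most $\sum_i\langle|\xi_i|\rangle/h\le3\ell/h$. Thus $\varepsilon\le6\ell/h$, and (12) gives
$$
\mathbb V[S_L]\le(5+144C_0^2)\,pqL\,\varepsilon^{-2}.
$$
Together with $\mathbb V[S_L]\le pqL^2$ and part (i), this proves the inequality in (ii). Varying $h$ and $\ell$, and taking complements, gives every pair $(p,r)$. ∎

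### A.2 Intervals

For $\varepsilon\le1/2$, the nonincreasing function $F(t)=(1-2\varepsilon-\varepsilon\sqrt{2t})_+$ has integral $(1-2\varepsilon)^3/(6\varepsilon^2)$ over $[0,\infty)$. Since $F(n)\le b_n\le F(n)+r^n$,
$$
\frac{(1-2\varepsilon)^3}{3\varepsilon^2}-1\le\lim_{L\to\infty}\frac{V_*}{pqL}\le\frac{(1-2\varepsilon)^3}{3\varepsilon^2}+\frac2\varepsilon . \tag{13}
$$

For an interval of length $p$ in $\mathbb R/\mathbb Z$, the quantity $H$ is the variance of a primitive of $I-p$. This primitive is uniformly distributed on an interval of length $pq$, so $H=p^2q^2/12$. As $\ell\to0$, dominated convergence gives
$$
2pq\,\varepsilon=\mathcal P\big(I(x_1)\ne I(x_2)\big)\sim2\ell\,\langle|E_1Z_1|\rangle=2\ell\sqrt{2/\pi}.
$$
By (12), $\Sigma/(pq)\sim1/(3\pi pq\,\varepsilon^2)$. Comparison with (13) proves (iii). ∎

## References

[1] V. Maes, I. Bossuyt, H. Vandecasteele, W. Dekeyser, J. Koellermeier, M. Baelmans, and G. Samaey. Predicting the statistical error of analog particle tracing Monte Carlo. arXiv:2404.00315, 2024.

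[2] J. Klotz. Statistical inference in Bernoulli trials with dependence. *Ann. Statist.*, 1:373–379, 1973.

[3] A. D. Sokal. Monte Carlo methods in statistical mechanics: foundations and new algorithms. In *Functional Integration*. Plenum, 1997.

[4] F. Noé and F. Nüske. A variational approach to modeling slow processes in stochastic dynamical systems. *Multiscale Model. Simul.*, 11:635–655, 2013.

[5] Y. Chen. A finite-lag Markov chain model for coarse-graining linear SDEs. arXiv:2611.12022, 2026.

[6] H. P. Mulholland and C. A. B. Smith. An inequality arising in genetical theory. *Amer. Math. Monthly*, 66:673–683, 1959.

[7] G. R. Blakley and P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.*, 16:1244–1245, 1965.

[8] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14:958–970, 2004.

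[9] N. Bäuerle and T. Rolski. A monotonicity result for the workload in Markov-modulated queues. *J. Appl. Probab.*, 35:741–747, 1998.

[10] T. Hu and X. Pan. Comparisons of dependence for stationary Markov processes. *Probab. Engrg. Inform. Sci.*, 14:299–315, 2000.

[11] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.*, 121:951–959, 1994.

[12] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. In *IEEE Conference on Computational Complexity*, 2012.

[13] J. Neeman. Testing surface area with arbitrary accuracy. arXiv:1309.1387, 2013.

[14] D. Reggiani. Global minimality of lamellae for isotropic Ohta–Kawasaki and Yukawa energies. arXiv:2610.08485, 2026.

[15] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[16] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 38:1466–1474, 1967.
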